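# On the Limits of Order-Free Cache Update Rules in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming federated learning (SFL), a client trains on a cache of $B$ samples taken from a stream with $R$ classes. The Dynamic Ratio Selective Replacement (DRSR) rule of Wang, Bian and Xu makes the cached label distribution equal to the running average of the stream. It is exact and independent of the arrival order, but its label counts are fractional. We determine how much of this survives with whole samples. For every deterministic rule, even with unlimited side memory, the tracking error and the dependence on arrival order add up to $\Omega(\min\{R,B\})$ samples. For order-free rules and large caches, the optimal error is asymptotically $(R-1)/2$ samples. With many classes, randomization lowers it to $\sqrt{R/12}$ in root mean square, and no further. We also find, up to a constant factor, the level at which SFL stalls under order-free rules on quadratic losses. Our bounds give sharp quantitative forms of the Balinski–Young impossibility theorem for deterministic and randomized apportionment, with no symmetry assumption.

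## I. Introduction

SFL [1] models clients that receive labeled data continually and can store little of it. Its convergence bound is governed by the discrepancy between the cached and the long-term label distributions. Of the three cache rules in [1], only DRSR has a discrepancy bound that vanishes at a fixed cache size. DRSR gives each class a share of the cache proportional to the number of times that class has appeared.

That analysis leaves out two properties of a cache. The first is **indivisibility**: label counts are integers. The second is **irreversibility**: a class can gain a slot only when one of its samples arrives. Indivisibility alone costs less than one sample per class, and irreversibility alone costs nothing. Together they can make a rounded target unreachable.

For example, take $B=2$ and round by largest remainders. The stream counts $(10,3,0)$ give the cache $(2,0,0)$. After two samples of class 3, the counts $(10,3,2)$ call for $(1,1,0)$, but no sample of class 2 is left.

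We ask how accurate an implementable rule can be. We call a rule *order-free* if, like the DRSR target, its label counts do not change when the past batches are permuted. Our contributions are the following.

1. We prove a trade-off between accuracy and order dependence for all deterministic rules. It is tight at both ends, and it gives the sharp error $(R-1)/2$ for order-free rules.
2. We show that the optimal mean squared error of randomized order-free rules is $\Theta(\min\{R,B\})$, with sharp constant $1/12$ for large caches and many classes. Hence the optimal long-run discrepancy of such rules is $\Theta(\min\{R,B\}/B^2)$.
3. We give matching bounds on the resulting convergence error for every configuration of class gradients on quadratic losses. On the same instances First-In-First-Out (FIFO) converges, which reverses the ranking suggested by [1].

Section II reviews earlier work and Section III gives the model. Section IV treats cache rules and their limits, Section V treats convergence, and Section VI concludes. The proofs are in the appendices.

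## II. Related Work

Wang, Bian and Xu [1] bound the discrepancy of DRSR by $O(1/t)$, treating its fractional targets as attained. Marfoq et al. [2] analyze streaming federated learning with memory rules that ignore labels. Zhao and Liang [3] study data admission and retention. Our question concerns rules that control the label counts.

Dividing $B$ slots among $R$ classes is the apportionment problem. Balinski and Young [4] showed, under regularity conditions including symmetry, that population monotone methods are divisor methods and cannot always stay within one seat of the proportional share. The errors of the standard divisor methods are well understood. For a state of share $p$, Webster's method errs by at most $(1+(R-2)p)/2$, and its limiting variance for a random house size is $(1+(R-2)p^2)/12$ [5, Theorem 3.3 and Corollary 3.8].

Less is known without symmetry, which cannot be assumed for the realizations of a randomized method. Gölz, Peters and Procaccia [6] removed it from the impossibility theorem for five states, and Varshney [7] treated four states. These impossibility statements force an error of one seat. The monotone lottery of [6] has variance of order $B$. Cembrano et al. [8] prove a lower bound for lotteries over stationary divisor methods, and use randomized rounding of each state when the house size may vary. We know of no earlier lower bound that grows with $R$ and covers all monotone methods or lotteries. Our shifted rules build on the class-specific thresholds of [6], [8].

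Order-freeness is strong history independence [9], applied only to label counts. The lattice property in Lemma 1 is analogous to the lattice of equilibrium prices under gross substitutes [10]. Counting cells to bound an error is standard in quantization [11]. The entropy step in Lemma 3 follows [12].

## III. Problem Formulation

### A. System Model

We consider one client of [1], with $R,B\ge2$. In round $t$ it receives a batch of $B_s$ samples with label histogram $s(t)$, and $B=MB_s$ for an integer $M$. Write $u(t)=s(t)/B_s$ and $N(t)=s(1)+\dots+s(t)$. For a nonnegative vector, $|\cdot|$ is the sum of the coordinates.

A *cache rule* chooses integer histograms $n(t)$ with
$$n(0)=0,\qquad 0\le n(t)\le n(t-1)+s(t),\qquad |n(t)|=B\ \text{ for } t\ge M. \tag{1}$$
It may use the whole history of the stream. A randomized rule also has a seed that is independent of the stream. The cached distribution is $v(t)=n(t)/|n(t)|$.

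The DRSR target is the *quota* $q(N(t))$, where $q(N)=BN/|N|$ [1, Appendix D]. For a deterministic rule we use two quantities.

- The *tracking error* $\Delta_r$ is the supremum of $|n_r(t)-q_r(N(t))|$ over all streams and all $t\ge M$.
- The *order dependence* $D$ is the largest value of $\frac12\|n-n'\|_1$, where $n$ and $n'$ result from the same batches in two different orders.

A rule is *order-free* if $D=0$ for every seed. For a randomized rule, $\sigma^2$ is the supremum of $\mathbb E(n_r(t)-q_r(N(t)))^2$ over classes, fixed streams and $t\ge M$.

For random streams we use the correlation assumption of [1].

**Assumption 1.** There are a distribution $\pi$, an integer $\Gamma\ge0$ and a constant $\delta$ such that $\mathbb E[(u_r(t)-\pi_r)(u_r(t')-\pi_r)]$ is at most $\delta^2$ for $|t-t'|\le\Gamma$, and zero otherwise.

As in [1, Proposition 3], this implies
$$\mathbb E\big(q_r(N(t))/B-\pi_r\big)^2\le(2\Gamma+1)\delta^2/t. \tag{2}$$

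A batch is *pure* if its samples share one label. The *$\pi$-stream* consists of independent pure batches with labels drawn from $\pi$. It satisfies Assumption 1 with $\Gamma=0$. Our lower bounds use only pure batches, with one fixed feature vector per class.

### B. Learning Objective

Fix vectors $g_1,\dots,g_R$, and let a sample of class $r$ have loss $\frac12\|w-g_r\|^2$. For a distribution $p$, put
$$\bar g(p)=\sum_rp_rg_r,\qquad V(p)=\sum_r\|g_r-\bar g(p)\|^2 .$$
The long-term objective $f$ has gradient $\nabla f(w)=w-\bar g(\pi)$. With $E$ local steps, local rate $\eta_L\le1$ and global rate $\eta$, one round of SFL is
$$w_{t+1}=(1-h)w_t+h\,\bar g(v(t)),\qquad h=\eta\big(1-(1-\eta_L)^E\big). \tag{3}$$

We start in the convex hull of the $g_r$. We allow any $h\in(0,1]$ with $hT\to\infty$ as the horizon $T$ grows. This covers constant rates and those of [1, Corollary 2]. All iterates stay in the hull. The loss may therefore be continued linearly in $\|w-g_r\|$ beyond the diameter of the hull, and it then meets the assumptions of [1].

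## IV. Local Cache Update Rules and Their Limits

### A. Implementable Rules

Fix shifts $U_1,\dots,U_R\in(0,1)$. Given counts $N$, class $r$ holds tickets $j=1,2,\dots$ with prices $(j-U_r)/N_r$, which are infinite if $N_r=0$. Once $|N|\ge B$, the *divisor rule* gives one slot to each of the $B$ cheapest tickets, breaking ties by class index. Before that it keeps everything. The choice $U_r\equiv\frac12$ is Webster's method.

**Proposition 1.** *Every divisor rule is an order-free cache rule. If $R\le B$, it satisfies $n_r\le2(1+q_r)$. Webster's method has $\Delta_r\le(R-1)/2$ for all $r$.*

*Proof.* See Appendix A.

**Proposition 2.** *Let the shifts be a uniformly random permutation of $\{(j-\frac12)/R:1\le j\le R\}$. Then $\sigma^2=O(R)$, and $\sigma^2\le(1+o(1))R/12$ as $R\to\infty$, uniformly in $B$. There is also an order-free rule with $\sigma^2\le B/4$.*

*Proof.* See Appendix B.

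Dependence on the order removes the factor $R$ for any chosen class.

**Proposition 3.** *For each class $r$, some deterministic rule has $\Delta_r\le1$ and $D\le R-1$.*

*Proof.* See Appendix C.

### B. Lower Bounds

Fix a deterministic rule. For $|N|\ge M$, let $A(N)$ be its histogram after $N_1$ pure batches of class 1, then $N_2$ of class 2, and so on. The quota of this stream is $q(N)$. For a finite family of vectors, the superscripts $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Lemma 1.**

1. *If $N\le N'$, then $\sum_{r:\,N'_r=N_r}(A_r(N')-A_r(N))_+\le D$.*
2. *If $A(N^1)=\dots=A(N^k)=n$ and $|N^\wedge|\ge M$, then $A(N^\vee)$ and $A(N^\wedge)$ are within $kD$ of $n$ in every coordinate.*
3. *If $D=0$, raising $N_r$ does not lower $A_r$ or raise any other $A_s$. If it leaves $A_r$ unchanged, it leaves $A$ unchanged.*

**Lemma 2.** *Let $C\subset\mathbb R_+^m$ be bounded, with volume at least $\ell^m>0$. For every $k\ge2$, there are $k$ points of $C$ with $|y^\vee|-|y^\wedge|\ge e^{-4/k}m\ell$.*

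*Proofs.* See Appendix D.

There are few possible histograms, so a large set of inputs must share one of them. By the two lemmas, this set produces two inputs with nearly the same cache and very different quotas.

**Theorem 1.** *For every deterministic cache rule, every class $r$ and every integer $k\ge2$,*
$$\Delta_r+kD\ \ge\ \frac{R-1}{2}\cdot\frac{e^{-4/k}}{\big(1+\sqrt{R/B}\big)^4}. \tag{4}$$
*Consequently $\Delta_r+D=\Omega(\min\{R,B\})$, and*
$$\Delta_r\ \ge\ \frac{R-1}{2}\Big(1-4\sqrt{R/B}\Big)-4\sqrt{RD}. \tag{5}$$

*Proof.* See Appendix E.

When $R=o(B)$, Webster's method is thus asymptotically optimal among all deterministic rules with $D=o(R)$. Tracking even one class to within a constant forces $D=\Omega(R)$ for large $R\le B$, which matches Proposition 3.

A randomized rule could hope to make the rounding errors of different classes cancel. The lattice property prevents this: conditioned on the cache, independently drawn class counts become positively correlated.

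**Theorem 2.** *Every randomized order-free rule satisfies $\sigma^2=\Omega(\min\{R,B\})$ and*
$$\sigma^2\ \ge\ \frac{R-1}{12}\Big(1+\frac{R^{3/4}}{\sqrt B}\Big)^{-8}. \tag{6}$$

*Proof.* See Appendix F.

Both theorems apply to apportionment. A method is *population monotone* [6] if it never happens that a state whose population weakly grows loses a seat while a state whose population weakly shrinks gains one.

**Corollary 1.** *Consider $R$ states and $B$ seats.*

1. *The smallest worst-case deviation from quota of a population monotone method is $\Theta(\min\{R,B\})$. It is $(1+o(1))(R-1)/2$ when $B/R\to\infty$.*
2. *The smallest worst-case mean squared deviation of a lottery over such methods is $\Theta(\min\{R,B\})$. It is $(1+o(1))R/12$ when $R\to\infty$ and $B/R^{3/2}\to\infty$.*

*Proof.* See Appendix F.

## V. Convergence Analysis

The gradient error of the cache is $\bar g(\pi)-\bar g(v(t))$. We first bound the part of it that comes from rounding.

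**Lemma 3.** *With independent uniform shifts, for all counts $N$ with $|N|\ge B$ and $p=N/|N|$,*
$$\mathbb E\|\bar g(n/B)-\bar g(p)\|^2\le\frac{5\,V(p)}{2B^2}.$$

*Proof.* See Appendix G.

The proof of [1, Theorem 1] bounds the average squared gradient, so we study
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2,\qquad \mathcal E=\limsup_{T\to\infty}\mathcal E_T .$$
For $\kappa\ge1$, call a rule *$\kappa$-proportional* if $\mathbb E\,n_r(t)\le\kappa(1+q_r(N(t)))$ for every fixed stream, every class and all $t\ge M$. Divisor rules are 2-proportional when $R\le B$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

1. *There are scalars $g_r$, equal to 1 for one class and 0 for the others, such that every order-free rule has $\mathcal E\ge c\min\{R,B\}/B^2$ on some $\pi$-stream.*
2. *Let the $g_r$ be arbitrary, and let $p$ be a distribution with $Bp_r\ge1$ for all $r$. Every $\kappa$-proportional order-free rule has*
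$$\mathcal E\ge \frac{c\,V(\pi)}{\kappa^2B^2}$$
*on some $\pi$-stream with $p/3\le\pi\le3p$.*
3. *The divisor rule with independent uniform shifts has $\mathcal E\le 5V(\pi)/(2B^2)$ on every stream satisfying Assumption 1.*

*Proof.* See Appendix H.

The rule in part 2 may be randomized and designed with knowledge of $p$ and all the $g_r$. The rule in part 3 knows neither. This knowledge is therefore worth only a constant factor.

**Corollary 2.** *For the best order-free rule, the worst-case value of*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\max_r\mathbb E(v_r(t)-\pi_r)^2$$
*over streams satisfying Assumption 1 is $\Theta(\min\{R,B\}/B^2)$. In contrast to Theorem 3, FIFO has $\mathcal E=0$ on all such streams whenever $h\to0$.*

*Proof.* See Appendix I.

Thus no order-free implementation of DRSR makes the discrepancy term $\Phi_L$ of [1, Theorem 1] vanish.

## VI. Conclusion

With whole samples, a cache cannot keep both the accuracy and the order-freeness of DRSR. Order-freeness costs about $R/2$ samples for deterministic rules and $\sqrt{R/12}$ for randomized ones, and divisor rules attain both values. Theorems 2 and 3 require order-freeness for each seed. They do not cover rules that are order-free only in distribution. The exact trade-off for $D$ proportional to $R$ also remains open, and we have not optimized the constant in Theorem 3.

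## Appendix A: Proof of Proposition 1

The $|N|$ tickets with $j\le N_r$ cost less than 1, and all others cost more. Hence $n\le N$ when $|N|\ge B$, with equality when $|N|=B$.

Process a batch one sample at a time. A sample of class $r$ lowers only the prices of class $r$, so no other class gains. Suppose that class $r$ gains at least two slots. Then $n_r+2\le N_r+1$, which gives
$$\frac{n_r+2-U_r}{N_r+1}>\frac{n_r+1-U_r}{N_r}.$$
The right side is the old price of a losing ticket. All $B$ old winners are therefore cheaper than ticket $n_r+2$, a contradiction. This proves (1). The rule depends only on $N$, so it is order-free.

Put $p=N/|N|$, rescale the prices to $(j-U_r)/p_r$, and let $\Lambda$ be the $B$-th smallest price. Then $e_r:=n_r-\Lambda p_r\in[U_r-1,U_r]$ and $\sum_re_r=B-\Lambda$. Thus
$$n_r-Bp_r=e_r+p_r(\Lambda-B)=(1-p_r)e_r-p_r\sum_{s\ne r}e_s. \tag{7}$$
For $U_r\equiv\frac12$ this gives the classical bound $(1+(R-2)p_r)/2\le(R-1)/2$. In general $\Lambda\le B+R$, so $n_r\le1+2q_r$ when $R\le B$. ∎

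We also record that, for $\lambda\ge0$,
$$\Lambda\le\lambda\iff\sum_rX_r(\lambda)\ge B,\qquad X_r(\lambda):=\lfloor\lambda p_r+U_r\rfloor. \tag{8}$$

## Appendix B: Proof of Proposition 2

We use two results of [13]. Let $S=\sum_rc_{r,\iota(r)}$ for a uniform permutation $\iota$, and let $d_{rj}$ be the matrix $c$ with its rows and columns centered. Then $\operatorname{Var}S=\frac1{R-1}\sum d_{rj}^2$. Moreover, $S$ is asymptotically normal if $\max d_{rj}^2/\operatorname{Var}S\to0$.

Let $G(\lambda)=\sum_rX_r(\lambda)-\lambda$. Since $\sum_rU_r=R/2$,
$$G(\lambda)=\sum_r\big(\tfrac12-\{\lambda p_r+U_r\}\big).$$
Each fractional part is uniform on $R$ points of $[0,1)$ with spacing $1/R$. Its mean is within $1/(2R)$ of $\frac12$, and its variance is $(1-R^{-2})/12$. Centering the columns can only reduce a sum of squares. Hence
$$|\mathbb EG|\le\tfrac12,\qquad\operatorname{Var}G\le(R+1)/12 .$$

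For $z>0$, let $P_R(z)$ be the supremum of $\mathbb P(\pm G(\lambda)\ge z\sqrt{R/12})$ over $p$, $\lambda$ and the sign. A transposition of shifts changes $G$ by at most 1. Azuma's inequality therefore gives $P_R(z)\le\exp(-(z-2)_+^2/24)$.

Also $\limsup_RP_R(z)\le1-\Phi(z)$, where $\Phi$ is the normal distribution function. Indeed, Chebyshev's inequality applies along subsequences with bounded variance, and asymptotic normality applies along those with diverging variance.

By (8), $\Lambda>B+u$ means $G(B+u)<-u$. For $u\le B$, the event $\Lambda\le B-u$ means $G(B-u)\ge u$. So
$$\mathbb E(\Lambda-B)^2\le\frac R{12}\int_0^\infty4zP_R(z)\,dz .$$
The integral is bounded, and by the reverse Fatou lemma its upper limit is at most 1. By (7), $|n_r-Bp_r|\le1+|\Lambda-B|$. This proves the first two claims.

For the last claim, give each pair $(r,j)$ an independent uniform key. Attach it to the $j$-th sample of class $r$, and keep the $B$ samples with the smallest keys. This standard sampler is order-free. Its counts are hypergeometric, with mean $q_r$ and variance at most $B/4$. ∎

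## Appendix C: Proof of Proposition 3

We maintain $n_s\ge\lfloor q_s\rfloor$ for all $s$, with equality for $s=r$. This holds when the cache first fills.

Insert each later sample and update $q$. The arriving class's quota rises by less than 1, and every other quota falls by less than 1. So all the inequalities still hold, and class $r$ exceeds its floor by at most 1. Evict from class $r$ if it exceeds its floor. Otherwise evict from any class that does; one exists because $B+1$ samples are present.

Then $\Delta_r\le1$. At most $R-1$ slots lie above the floors, so $D\le R-1$. ∎

## Appendix D: Proofs of Lemmas 1 and 2

**Lemma 1.** Append the missing batches to the stream defining $A(N)$, and call the resulting histogram $n'$. By (1), $n'_r\le A_r(N)$ whenever $N'_r=N_r$. This stream is a reordering of the one defining $A(N')$, so $\sum_r(A_r(N')-n'_r)_+\le D$. Part 1 follows.

Every coordinate of $N^\vee$ agrees with that of some $N^i$. Summing part 1 over $i$ gives $\sum_r(A_r(N^\vee)-n_r)_+\le kD$. Both vectors sum to $B$, so the negative parts obey the same bound. The argument for $N^\wedge$ is symmetric. Part 3 follows from part 1 and $|A|=B$. ∎

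**Lemma 2.** Draw $k$ independent uniform points of $C$. Let coordinate $r$ of such a point have density $f_r$, distribution function $H_r$ and differential entropy $h_r$. Put $\psi(u)=1-u^k-(1-u)^k$. By Jensen's inequality, the expected range in coordinate $r$ is
$$\int\psi(H_r(z))\,dz\ \ge\ \mathbb E\frac{\psi(H_r(y_r))}{f_r(y_r)}\ \ge\ \exp\Big(h_r+\int_0^1\log\psi\Big).$$
Expanding the product shows that $\psi(u)\ge(1-u^{k-1})(1-(1-u)^{k-1})$. Hence
$$-\int_0^1\log\psi\le\sum_{i\ge1}\frac2{i(i(k-1)+1)}\le\sum_{i\ge1}\frac4{k\,i(i+1)}=\frac4k .$$
Subadditivity of entropy gives $\sum_rh_r\ge m\log\ell$. By the AM–GM inequality, the expected ranges sum to at least $e^{-4/k}m\ell$. Some outcome does at least as well. ∎

## Appendix E: Proof of Theorem 1

We may take $r=R$. Put $m=R-1$, and fix a large integer $Q\ge M$. For $y\in\mathbb R_+^m$ define
$$N^y=(1+\lfloor Qy_1\rfloor,\dots,1+\lfloor Qy_m\rfloor,\,Q),\qquad Z(y)=A(N^y),\qquad\varphi(y)=\frac B{1+|y|}.$$
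The map $y\mapsto N^y$ commutes with coordinatewise maxima and minima. With $\epsilon=Bm/Q$,
$$|q_R(N^y)-\varphi(y)|\le\epsilon,\qquad q_s(N^y)\le By_s+\epsilon\quad(s\le m). \tag{9}$$

If $\Delta_R\ge R/2$, then (4) is immediate. Otherwise take $Q$ so large that $\Delta':=\Delta_R+\epsilon\le R/2$.

Let $\mu=\sqrt{R/B}$. On the simplex $|y|\le\mu$, the first $m$ coordinates of $Z(y)$ sum to at most $J=\lfloor B\mu+R/2\rfloor$. By AM–GM, the number of values of $Z$ there is at most
$$\binom{J+m}m\le\frac{(J+R/2)^m}{m!}\le\frac{(B\mu+R)^m}{m!}.$$
The simplex has volume $\mu^m/m!$. So $Z$ is constant on a subset of volume at least $(B(1+\mu))^{-m}$. Lemma 2 gives $k$ points of this subset with
$$|y^\vee|-|y^\wedge|\ge\rho:=\frac{e^{-4/k}m}{B(1+\mu)} .$$
Here $|y^\wedge|\le\mu$ and $\rho\le\mu^2$. By part 2 of Lemma 1 and (9),
$$2\Delta'+2kD\ \ge\ \varphi(y^\wedge)-\varphi(y^\vee)\ \ge\ \frac{B\rho}{(1+\mu)(1+\mu+\rho)}\ \ge\ \frac{e^{-4/k}m}{(1+\mu)^4}.$$
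Letting $Q\to\infty$ proves (4).

For the $\Omega$ bound, take $k=2$ and use only $\min\{R,B\}$ classes, including class $r$.

Finally, (4) implies $\Delta_r\ge\frac m2(1-4\mu)-2m/k-kD$. If $D=0$, let $k\to\infty$. If $0<D\le m/2$, the choice $k=\lceil\sqrt{2m/D}\rceil$ gives $2m/k+kD\le4\sqrt{mD}$. If $D>m/2$, the right side of (5) is negative. ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

We use the FKG inequality in the form of [14]. If a density $f$ on a box satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$, then any two bounded nondecreasing functions have nonnegative covariance.

Keep $m$, $Z$, $\varphi$ and $\epsilon$ from Appendix E, and put $\sigma'=\sigma+\epsilon$. Let $y$ be uniform on $[0,\beta]^m$, where $\beta=\mu/m$ and $\mu$ is chosen below.

Fix the seed. By part 2 of Lemma 1, each level set of $Z$ is closed under $\vee$ and $\wedge$. So FKG applies to the law of $y$ given $Z$. On the cube, $-\varphi(y)$ equals $B|y|/(1+\mu)^2$ plus a nondecreasing function. Therefore
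$$\operatorname{Var}(\varphi(y)\mid Z)\ \ge\ \frac{B^2}{(1+\mu)^4}\sum_{r\le m}\operatorname{Var}(y_r\mid Z).$$

Now also fix all coordinates other than $y_r$, and let $b\le\beta$. By part 3 of Lemma 1, $Z$ divides $[0,b]$ into at most $L_r=1+Z_r|_{y_r=b}$ intervals on which it is constant. Let their lengths be $\ell_i$. Any function of $Z$ then predicts $y_r$ with mean squared error at least
$$\frac1\beta\sum_i\frac{\ell_i^3}{12}\ \ge\ \frac{b^3}{12\beta L_r^2}.$$
Average over the other coordinates and the seed, and put $\bar L=\frac1m\sum_r\mathbb EL_r$. By (9) and Jensen's inequality,
$$\sigma'^2\ \ge\ \mathbb E(Z_R-\varphi(y))^2\ \ge\ \frac{B^2}{(1+\mu)^4}\cdot\frac{m\,b^3}{12\beta\bar L^2}. \tag{10}$$

To prove (6), we may assume $\sigma^2<m/12$, and hence $\sigma'\le\sqrt m$ for large $Q$. Take $b=\beta$ and $\mu=m^{3/4}/\sqrt B$. By (9),
$$\bar L\le1+B\beta+\sigma'\le B\beta+2\sqrt m=B\beta(1+2\mu).$$
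Then (10) gives $\sigma'^2\ge\frac m{12}(1+\mu)^{-8}$.

For the $\Omega$ bound, restrict the classes so that $R\le B$. Take $\mu=1$ and $b=\beta/2$. Monotonicity in $y_r$ gives $\mathbb EL_r\le1+2\mathbb EZ_r$, so $\bar L\le3B/m$. Then (10) gives $\sigma'^2\ge m/13824$. In both cases let $Q\to\infty$. ∎

**Corollary 1.** A population monotone method satisfies part 1 of Lemma 1 with $D=0$. Otherwise a state of unchanged population would gain a seat while a state that has not shrunk loses one. The two lower bound proofs use only this property and $|A|=B$, and only at positive populations.

Divisor rules are population monotone, since a ticket whose price weakly rises cannot overtake one whose price weakly falls. The estimates in Appendices A and B hold for all positive populations, and they give the upper bounds for $R\le B$. For $R>B$, the deviation is trivially at most $B$. The multinomial lottery of [6, Theorem 2] has mean squared deviation at most $B/4$. ∎

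## Appendix G: Proof of Lemma 3

Use the notation of Appendix A, and put $b_r=g_r-\bar g(p)$. Since $\sum_rp_rb_r=0$, we have $B(\bar g(n/B)-\bar g(p))=\sum_re_rb_r$. It suffices to show that $\mathbb E[ee^\top]$ has operator norm at most $5/2$.

Ties have probability zero. Condition on $\Lambda=\lambda$ and on the class $j$ of the $B$-th ticket. This fixes $U_j$ and $n_j=\lceil\lambda p_j\rceil$. The other counts are distributed as the independent variables $X_r(\lambda)$, conditioned on
$$S:=\sum_{r\ne j}X_r(\lambda)=B-n_j .$$
Before conditioning, each $X_r(\lambda)$ is a constant plus a Bernoulli variable, with mean $\lambda p_r$. Given their sum, such variables have nonpositive covariances [16]. Their conditional means are nondecreasing in the sum [15].

The conditional covariance matrix of $e$ thus has nonpositive off-diagonal entries, zero row sums and diagonal at most $\frac14$. Its norm is at most $\frac12$.

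It remains to bound the conditional mean $\bar e$. Conditioning the product law on an event $W$ produces relative entropy $\log(1/\mathbb P(W))$. Superadditivity of relative entropy and Pinsker's inequality give
$$\sum_{r\ne j}\big(\mathbb E[X_r\mid W]-\lambda p_r\big)^2\le\tfrac12\log\frac1{\mathbb P(W)}.$$
The mean of $X_r$ given $S=B-n_j$ lies between its means given $W_-=\{S\le B-n_j\}$ and $W_+=\{S\ge B-n_j\}$.

Let $H$ be the distribution function of $\Lambda$. Under the product law, $X_j(\lambda)\in\{n_j-1,n_j\}$. So (8) gives $\mathbb P(W_+)\ge H(\lambda)$ and $\mathbb P(W_-)\ge1-H(\lambda)$. Since $|e_j|\le1$,
$$\|\bar e\|^2\le1+\tfrac12\log\frac1{H(\Lambda)}+\tfrac12\log\frac1{1-H(\Lambda)} .$$
The law of $\Lambda$ is continuous, so $H(\Lambda)$ is uniform and the right side has mean 2. Adding the covariance bound gives $5/2$. ∎

## Appendix H: Proof of Theorem 3

**Part 3.** By (3) and convexity,
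$$\|\nabla f(w_{t+1})\|^2\le(1-h)\|\nabla f(w_t)\|^2+h\|\bar g(v(t))-\bar g(\pi)\|^2 .$$
Summing over $t$ gives
$$\mathcal E_T\le\frac{\|\nabla f(w_1)\|^2}{hT}+\frac1T\sum_{t\le T}\mathbb E\|\bar g(v(t))-\bar g(\pi)\|^2. \tag{11}$$
Now apply Lemma 3, inequality (2) and the continuity of $V$.

We prove parts 1 and 2 together.

**Step 1: a random instance.** Fix a positive distribution $p$. For $x\in\mathbb R^R$, let $a(x)$ be the value of $A$ at the counts $\max\{M,\lceil e^{x_r}\rceil\}$. Let $\pi_r(x)=e^{x_r}/\sum_se^{x_s}$. Choose
$$x_r=\log p_r+z_r+\tau,$$
where $z$ is uniform on $[0,1]^R$ and $\tau$ is uniform on $[\log T-2,\log T-1]$. These variables and the seed are independent. Then $\pi=\pi(x)$ depends only on $z$, and $p/e\le\pi\le ep$. Put
$$\Psi(x)=\bar g(a(x)/B)-\bar g(\pi(x)).$$

**Step 2: class counts are often locally constant.** Let $\mathcal C_r(\rho)$ be the event that $a_r$ is constant on the cube $\{x':\|x'-x\|_\infty\le\rho\}$. By part 3 of Lemma 1, $a_r$ is largest at the corner where $x_r$ is raised and all other coordinates are lowered. It is smallest at the opposite corner.

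Fix $z_{-r}$, the coordinates of $z$ other than $r$. Then $\xi=(z_r,\tau)$ is uniform on a unit square $S$. The two corners correspond to $\xi\pm d$, where $d=(2\rho,-\rho)$. Let $\alpha(\xi)\in[0,B]$ be the mean of $a_r$ over the seed. Since $a_r$ is an integer, $\mathcal C_r(\rho)$ fails at $\xi$ with probability at most $\alpha(\xi+d)-\alpha(\xi-d)$. Integrating over $S$ gives
$$\mathbb P(\mathcal C_r(\rho)\text{ fails})\le B\cdot\operatorname{area}\big((S+d)\setminus(S-d)\big)\le6B\rho. \tag{12}$$

For a second bound, let $\chi(\xi)=(1-4\|\xi-\xi_0\|_\infty)_+$, where $\xi_0$ is the center of $S$. This function is at most 1, is 4-Lipschitz and has integral $\frac1{12}$. For $\rho\le\frac18$, its translates by $\pm d$ are supported in $S$. Integrating against $\chi$ and changing variables gives
$$\mathbb P(\mathcal C_r(\rho)\mid z_{-r})\ge\frac1{12}-\int\alpha(\xi)\big(\chi(\xi-d)-\chi(\xi+d)\big)\,d\xi\ \ge\ \frac1{12}-16\rho\,\mathbb E[a_r\mid z_{-r}]. \tag{13}$$

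**Step 3: each locally constant class contributes error.** Choose widths $\rho_r\le\frac18$ that are reciprocals of even integers. For this step, number the classes so that $\rho_1\ge\dots\ge\rho_R$. Write $z_r=\zeta_r+\rho_r\varepsilon_r$, where $\varepsilon_r$ is the parity of $\lfloor z_r/\rho_r\rfloor$. The $\varepsilon_r$ are independent fair bits, independent of $\zeta$.

Condition on $\zeta$, $\tau$ and the seed, so that $x$ is a random vertex of a box. Reveal the bits in order. The $r$-th martingale increment of $\Psi$ is $\pm Y_r/2$, where
$$Y_r=\mathbb E_{\varepsilon_{r+1},\dots,\varepsilon_R}\big[\Psi(x^1)-\Psi(x^0)\big]$$
and $x^i$ has $\varepsilon_r=i$. By orthogonality, $\mathbb E\|\Psi\|^2\ge\frac14\sum_r\mathbb E\|Y_r\|^2$.

Because of the ordering, all points appearing in $Y_r$ are within $\rho_r$ of $x$ in every coordinate. On $\mathcal C_r:=\mathcal C_r(\rho_r)$, part 3 of Lemma 1 therefore gives $a(x^1)=a(x^0)$. Meanwhile
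$$\bar g(\pi(x^1))-\bar g(\pi(x^0))=\theta\,\big(g_r-\bar g(\pi(x^0))\big),\qquad\theta=\frac{e^{x^1_r}-e^{x^0_r}}{\sum_se^{x^1_s}}\ge\frac{p_r\rho_r}3 .$$
Let $\gamma_r$ be the $\theta$-weighted average of $\bar g(\pi(x^0))$ over the later bits. Then
$$\mathbb E\|\Psi\|^2\ge\frac1{36}\sum_r(p_r\rho_r)^2\,\mathbb E\big[\mathbf 1_{\mathcal C_r}\|g_r-\gamma_r\|^2\big]. \tag{14}$$

**Step 4: choosing the widths.** Below, $c'$ denotes a positive absolute constant.

*For part 1*, restrict the classes so that $R\le B$, and put $m=R-1$. Take $p_R=\frac12$ and $g_R=1$. For $r\le m$, take $p_r=1/(2m)$ and $g_r=0$. Let every width be $1/(2\lceil384B/m\rceil)$.

At least $m/2$ of the classes $r\le m$ have $\mathbb Ea_r\le2B/m$. For these, (13) gives $\mathbb P(\mathcal C_r)\ge\frac1{24}$. Also $p_r\rho_r\ge1/(1540B)$ and $\gamma_r\ge\frac16$. So (14) gives $\mathbb E\|\Psi\|^2\ge c'R/B^2$.

*For part 2*, the hypothesis $Bp_r\ge1$ implies $R\le B$. For large $T$, proportionality gives
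$$\mathbb E[a_r\mid z_{-r}]\le\kappa(1+3Bp_r)\le4\kappa Bp_r .$$
Take $\rho_r=1/(2\lceil768\kappa Bp_r\rceil)$. Then
$$\mathbb P(\mathcal C_r\mid z_{-r})\ge\frac1{24},\qquad\frac1{1538\kappa B}\le p_r\rho_r\le\frac1{1536B}.$$

In the expression
$$g_r-\bar g(\pi)=\frac{\sum_{s\ne r}p_se^{z_s}(g_r-g_s)}{\sum_sp_se^{z_s}},$$
changing $z_r$ affects only the denominator, by a factor of at most $e$. Conditioning on $z_{-r}$ therefore gives
$$\sum_r\mathbb E\big[\mathbf 1_{\mathcal C_r}\|g_r-\bar g(\pi)\|^2\big]\ge\frac{\mathbb EV(\pi)}{24e^2}.$$

For any vertex $x'$ of the box,
$$\bar g(\pi(x'))-\bar g(\pi)=\sum_s\frac{e^{x'_s}-e^{x_s}}{\sum_ie^{x'_i}}\,(g_s-\bar g(\pi)).$$
Each coefficient has absolute value at most $3p_s\rho_s\le1/(512B)$. By Cauchy–Schwarz and $R\le B$, we get $\sum_r\|\gamma_r-\bar g(\pi)\|^2\le V(\pi)/512^2$.

Finally, $\|g_r-\gamma_r\|^2\ge\frac12\|g_r-\bar g(\pi)\|^2-\|\gamma_r-\bar g(\pi)\|^2$. Since $1/(48e^2)>512^{-2}$, inequality (14) gives
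$$\mathbb E\|\Psi\|^2\ge c'\,\mathbb EV(\pi)/(\kappa B)^2 .$$

**Step 5: passing to the iterates.** Given $z$, run the $\pi$-stream independently of $\tau$ and the seed. Put $t^*=\lceil\sum_re^{x_r}\rceil\in[Te^{-2},T]$ and $\ell=\lceil\sqrt{T/h}\rceil$. Then $\ell=o(T)$ and $h\ell\to\infty$.

Fix $\rho>0$. Apply Chebyshev's inequality to the batch counts in rounds $t^*-\ell$ and $t^*$, and recall that counts increase with time. With probability $1-o(1)$, uniformly in $x$, the logarithms of the batch counts stay within $\rho$ of $x$ throughout this window.

By (12), $a$ is constant on that cube except with probability $6RB\rho$. When both events hold, order-freeness gives $v(t)=a(x)/B$ throughout the window. Then (3) gives
$$\nabla f(w_{t^*})=\Psi(x)+O(e^{-h\ell}).$$
All these vectors are bounded and $\rho$ is arbitrary. Hence $\mathbb E\|\nabla f(w_{t^*})\|^2=\mathbb E\|\Psi\|^2+o(1)$.

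For large $T$, every possible value $j$ of $t^*$ has $\mathbb P(t^*=j\mid z)\le\log\frac j{j-1}\le8/T$. Therefore
$$8\,\mathbb E_z\mathcal E_T\ge\mathbb E\|\Psi\|^2-o(1).$$
The law of $z$ does not depend on $T$, and $\mathcal E_T$ is bounded. By the reverse Fatou lemma, $8\,\mathbb E_z\mathcal E$ is at least the bound from Step 4. Some value of $z$ therefore satisfies the claimed inequality. ∎

## Appendix I: Proof of Corollary 2

In part 1 of Theorem 3, $\bar g(v)$ is the cached share of a single class. The lower bound thus follows from (11). The upper bound follows from (2) and Proposition 2.

Under FIFO, $v(t)$ is the average of the last $M$ vectors $u(j)$ for $t\ge M$. Unrolling (3) writes $\nabla f(w_t)$ as
$$(1-h)^{t-M}\nabla f(w_M)+\sum_rg_r\sum_jc_j\,(u_r(j)-\pi_r),$$
where $0\le c_j\le h$ and $\sum_jc_j\le1$. By Assumption 1, each inner sum has second moment at most $(2\Gamma+1)\delta^2h$. Hence $\mathcal E_T=O(1/(hT)+h)$, which tends to zero. ∎
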